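# Mutation Alone Optimizes Additively Separable Functions of Every Fixed Order in a Near-Cubic Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that neither crossover nor linkage discovery is needed to optimize order-$k$ additively separable functions at a polynomial cost whose exponent is independent of $k$. For every fixed $k$, we give an algorithm that with high probability finds a global optimum of any such real-valued function on strings of length $\ell$, using $O(\ell^3\ln^3\ell)$ expected function evaluations. The hidden constant is doubly exponential in $k$. The algorithm creates strings only by uniform sampling and by flipping one random bit, and it sees nothing but their exact fitness values. It rests on the fact that the expected outcome of a suitable Metropolis walk, viewed as a function of its starting point, has no deceptive local optima. For overlapping functions with bounded linkage degree and bounded integer fitness differences, we show that the same operators find a string that no $k$-bit change improves, at a cost whose exponent is only logarithmic in $k$.

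## 1 Introduction

The case for recombination and linkage learning has largely been argued on one family of test problems. A function on binary strings of length $\ell$ is *additively separable of order $k$* if

$$f(s)=\sum_{\gamma\in\Gamma} f_\gamma(s),$$

where $\Gamma$ is a partition of the string positions into groups of size at most $k$, and each real-valued subfunction $f_\gamma$ depends only on the positions in $\gamma$. We wish to maximize $f$ knowing $\ell$ and $k$, but knowing neither the partition nor the subfunctions.

When the subfunctions are deceptive, leaving a local optimum can require flipping $k$ particular bits, and blind mutation waits about $\ell^k$ steps for this to happen. The standard bound for mutation-based search on such problems is accordingly $O(\ell^k\ln\ell)$ [10, 11]. The growth of this exponent with $k$ is a principal motivation for algorithms that first learn which positions belong together [6, 12]. Streeter [14] proved that this approach needs only $O(2^k\ell\ln\ell)$ evaluations, and described the optimization problem as being chiefly one of linkage discovery. Efficient structure learning was later extended to overlapping subfunctions [4].

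Mutation is known to beat $\ell^k$ on certain individual benchmarks. Doerr, Doerr and Kötzing [5] optimize jump functions in polynomial time by judging each string by the average fitness of its offspring. Benito, Lutzeyer and Doerr [1] show that a Baldwinian (1+1) EA solves DeceptiveLeadingBlocks in $\Theta(\ell^2)$ iterations for every constant block length. Both analyses depend on the particular shape of the benchmark. We know of no earlier mutation-only algorithm that handles all order-$k$ separable functions with an exponent independent of $k$.

This paper gives such an algorithm. For arbitrary real subfunctions, it finds a global optimum with probability at least $1-\delta$ using

$$2^{O(k^2 2^k)}\,\ell^3\ln^3(\ell/\delta)$$

expected evaluations (theorem 3). Thus, for each fixed order, crossover and linkage learning together can save at most a factor of $\ell^{3+o(1)}$ over the best use of mutation, however large the order and however deceptive the subfunctions.

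The algorithm judges a string by the outcome of a local search started from it, and then discards that outcome. This idea is not ours. It is the Baldwin effect [8, 15], and it also underlies rollout algorithms [2] and STAGE [3]. We prove that one particular local search removes the deception from every separable function, and that the resulting landscape can be climbed cheaply even when that search would take far too long to run.

Section 1.1 fixes the model and section 2 outlines the algorithm. Section 3 constructs the landscape and section 4 shows how to climb it. Section 5 treats overlapping subfunctions. Sections 6 and 7 discuss the results and conclude.

### 1.1 Definitions and Notation

We write $s\oplus i$ for the string $s$ with bit $i$ flipped. For any function $F$ on strings,

$$\Delta_iF(s)\equiv F(s\oplus i)-F(s).$$

Let $\Lambda$ be the set of all values $\Delta_if(s)$, and let $\Lambda_\gamma$ be the set of those that arise with $i\in\gamma$. Then $|\Lambda|\le 2^k\ell$ and $|\Lambda_\gamma|\le k2^k$. A string is *optimal w.r.t.* $\gamma$ if it maximizes $f_\gamma$. It is globally optimal exactly when it is optimal w.r.t. every group. Failure probabilities $\delta$ and $\varepsilon$ lie in $(0,1/2]$.

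**Definition 1.** A *mutation-only algorithm* is a randomized algorithm that obtains strings only through two operators:

- RANDOMSTRING() returns a uniformly random string.
- MUTATE($s$), for a previously obtained $s$, returns $s\oplus i$ for a uniformly random $i$.

Each call counts as one function evaluation and reveals the fitness of the new string. The algorithm may store strings, but it cannot inspect their bits and is not told $i$. ■

These algorithms are a special case of the unary unbiased algorithms of Lehre and Witt [9]. As in [14], fitness values are exact. Permuting the positions of $f$ does not change the distribution of anything such an algorithm observes. In other words, it can never learn which positions are grouped together.

**Definition 2.** A number $R>0$ is a *range bound* for $f$ if $\max f_\gamma-\min f_\gamma\le R$ for every $\gamma$. A number $d>0$ is a *gap* for $f$ if, for every $\gamma$, each non-maximal value of $f_\gamma$ is at most $\max f_\gamma-d$. ■

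Every separable function has a range bound and a gap. For example, the order-$k$ trap gives value $k$ to a group of $k$ ones and value $k-1-u$ to a group with $u<k$ ones. For a sum of traps we may take $R=k$ and $d=1$.

## 2 Overview of the Algorithm

Let $V(s)$ be the expected fitness at the end of a Metropolis walk that starts at $s$ and stops at a random time. The function $V$ is separable over the same partition as $f$. For a suitable temperature and mean duration, every local maximum of $V$ is a global maximum of $f$. The walk itself need not find the optimum, and it may leave a constant fraction of the groups wrong.

Our algorithm is the hill climber of figure 1, applied to $V$. When $R/d$ is bounded, the test ACCEPT simply simulates walks. When $R/d$ is large, the required walks are too long. The test then simulates short walks under other acceptance rules, and computes from their outcomes what the long walk would do.

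```
Procedure CLIMB(t):
1. Ω := RANDOMSTRING().
2. For each phase j from 1 to 2^k, do t times:
     s' := MUTATE(Ω).
     If ACCEPT(Ω, s', j) then Ω := s'.
3. Return Ω.
```

**Fig. 1.** Procedure CLIMB. Two versions of ACCEPT are given in section 4.

## 3 Removing Deception

Figure 2 and lemma 1 describe a general family of walks. Figure 3 and lemma 2 show how to compare two neighboring starting points. Lemma 3 and theorem 1 treat the Metropolis walk.

**Definition 3.** A *policy* with bounds $M\ge1$ and $B>0$ consists of a rate function $a:\Lambda\to[0,M]$ and a reward function $b:\Lambda\to[-B,B]$. ■

```
Procedure WALK(s, a, b, τ):
1. score := 0.  Draw n from the Poisson distribution with mean Mℓτ.
2. Do n times:
     s' := MUTATE(s);  λ := f(s') − f(s).
     score := score + b(λ)/M.
     With probability a(λ)/M, set s := s'.
3. Return score.
```

**Fig. 2.** Procedure WALK. It runs a policy for time $\tau$ on a copy of $s$.

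Let $U(s)$ be the expected value of WALK($s,a,b,\tau$) when $\tau$ is exponentially distributed with mean 1.

**Lemma 1.** $U=\sum_\gamma U_\gamma$, where $U_\gamma$ is the unique function of the positions in $\gamma$ that satisfies

$$U_\gamma(s)=\sum_{i\in\gamma}\Big[b(\Delta_if(s))+a(\Delta_if(s))\,\Delta_iU_\gamma(s)\Big].\tag{1}$$

*Proof:* The walk can be described equivalently as follows. Each position has an independent Poisson clock of rate $M$, and until time $\tau$ a flip is proposed whenever its clock rings. The effect of a ring in $\gamma$ depends only on the bits in $\gamma$. Hence, given $\tau$, the groups evolve independently.

Let $U_\gamma$ be the expected score collected at rings in $\gamma$. Condition on which comes first, the end of the walk (rate 1) or one of the $|\gamma|$ clocks. By memorylessness,

$$(1+M|\gamma|)\,U_\gamma(s)=M\sum_{i\in\gamma}\left[\frac{b(\Delta_if(s))}{M}+U_\gamma(s)+\frac{a(\Delta_if(s))}{M}\Delta_iU_\gamma(s)\right],$$

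which is (1). As a linear system in the $2^{|\gamma|}$ values of $U_\gamma$, (1) is strictly diagonally dominant, so its solution is unique. ■

Note that (1) does not involve $M$.

```
Procedure ESTIMATE(s, s', a, b, η, ε):
1. One sample is obtained by drawing τ exponentially with mean 1 and computing
     X := WALK(s', a, b, τ) − WALK(s, a, b, τ).
   The two walks share τ and are otherwise independent.
2. One batch is the average of ⌈48 k² B² ℓ / η²⌉ independent samples.
3. Return the median of 2⌈4 ln(1/ε)⌉ + 1 independent batches.
```

**Fig. 3.** Procedure ESTIMATE. It estimates $U(s')-U(s)$ for neighboring strings.

**Lemma 2.** If $s'=s\oplus i$, then with probability at least $1-\varepsilon$ ESTIMATE returns a value within $\eta$ of $\Delta_iU(s)$. For $\eta\le B$ it uses $O(k^2MB^2\eta^{-2}\ell^2\ln(1/\varepsilon))$ expected evaluations.

*Proof:* Clearly $E[X]=\Delta_iU(s)$. Write $X=\sum_\gamma X_\gamma$ according to where the scores are collected. Given $\tau$, the $X_\gamma$ are independent. If $i\notin\gamma$, the two walks start from the same setting of $\gamma$, so $E[X_\gamma\mid\tau]=0$. All cross terms therefore vanish, and $E[X^2]=\sum_\gamma E[X_\gamma^2]$.

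In one walk, the number of rings in $\gamma$ has second moment $M|\gamma|+2M^2|\gamma|^2\le3k^2M^2$. Each ring contributes at most $B/M$ in absolute value. Thus $E[X_\gamma^2]\le12k^2B^2$ and $E[X^2]\le12k^2B^2\ell$.

By Chebyshev's inequality, a batch errs by more than $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median of $r$ batches does so with probability at most $e^{-r/8}\le\varepsilon$. Each sample uses $2M\ell$ expected evaluations. ■

**Definition 4.** Let $R$ be a range bound, let $\beta>0$, and put $T=2^ke^{2\beta R}$. The *Metropolis policy* is

$$a(\lambda)=T\min(1,e^{\beta\lambda}),\qquad b(\lambda)=\lambda\,a(\lambda),$$

with bounds $M=T$ and $B=TR$. For this policy we put $V_\gamma=f_\gamma+U_\gamma$ and $V=f+U$. ■

Here the score of a step equals its expected change in fitness, so $V$ is the expected final fitness described in section 2. Equation (1) becomes

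$$V_\gamma(s)-f_\gamma(s)=\sum_{i\in\gamma}a(\Delta_if(s))\,\Delta_iV_\gamma(s).\tag{2}$$

**Lemma 3.** For all $\gamma$ and $s$, $\;V_\gamma(s)\ge\max f_\gamma-2k/\beta$.

*Proof:* Adding a constant to $f_\gamma$ adds the same constant to $V_\gamma$, so assume $0\le f_\gamma\le R$. Let $\pi(x)=e^{\beta f_\gamma(x)}/Z$ be the Gibbs distribution on the settings $x$ of $\gamma$. Then $\pi(x)\ge2^{-k}e^{-\beta R}$. For settings $x,y$ that differ in one bit, the quantity

$$w(x,y)\equiv\pi(x)\,a(f_\gamma(y)-f_\gamma(x))=T\min(\pi(x),\pi(y))$$

is symmetric, and $w(x,y)\ge e^{\beta R}\ge\beta^2R^2$.

Multiply (2) by $\pi$ and sum over all settings. The right side cancels by symmetry, so $E_\pi[V_\gamma]=E_\pi[f_\gamma]$. Multiplying instead by $\pi V_\gamma$ gives

$$\sum_{\{x,y\}}w(x,y)\big(V_\gamma(y)-V_\gamma(x)\big)^2=E_\pi[V_\gamma(f_\gamma-V_\gamma)]\le E_\pi[f_\gamma^2/4]\le R^2/4,$$

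where the sum is over unordered neighboring pairs. So one flip changes $V_\gamma$ by at most $1/(2\beta)$. Any two settings are at most $k$ flips apart, and hence

$$V_\gamma(s)\ge E_\pi[f_\gamma]-k/(2\beta).$$

Finally, $\beta f_\gamma(x)=\ln Z+\ln\pi(x)$. We have $\ln Z\ge\beta\max f_\gamma$, and the entropy of $\pi$ is at most $k\ln2$. Thus $E_\pi[f_\gamma]\ge\max f_\gamma-k\ln2/\beta$, and the lemma follows. ■

The next step is a maximum principle of the kind Grover [7] used to show that local optima of certain landscapes are at least as good as average.

**Theorem 1.** Let $f$ be order-$k$ additively separable with gap $d$, and let $\beta\ge4k/d$. If $s$ is not optimal w.r.t. $\gamma$, then $\Delta_iV(s)\ge d/(2kT)$ for some $i\in\gamma$. In particular, every local maximum of $V$ under one-bit flips is a global maximum of $f$.

*Proof:* We have $f_\gamma(s)\le\max f_\gamma-d$, and by lemma 3, $V_\gamma(s)\ge\max f_\gamma-d/2$. So the left side of (2) is at least $d/2$, and some term on the right is at least $d/(2k)$. The rate in that term lies in $(0,T]$. ■

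## 4 Optimizing Additively Separable Functions

Lemma 4 states what CLIMB requires of its test. Theorem 2 meets this requirement by direct simulation. Figures 4–5, lemmas 5–6 and theorem 3 remove all dependence on $R$ and $d$.

Throughout this section we take

$$t=\lceil\ell\ln(2^{k+2}\ell/\delta)\rceil .$$

We say that a run of CLIMB is *thorough* if its own calls to MUTATE propose every position in every phase. A run fails to be thorough with probability at most $2^k\ell e^{-t/\ell}\le\delta/4$.

**Lemma 4.** Let $\beta\ge4k/d$ and $0\le\theta_0\le\theta_1\le\dots\le\theta_{2^k}<d/(2kT)$. Suppose that in each phase $j$ of a thorough run, every accepted flip has $\Delta_iV(\Omega)>\theta_{j-1}$ and every rejected flip has $\Delta_iV(\Omega)\le\theta_j$. Then the run returns a global optimum.

*Proof:* Fix $\gamma$. Every accepted flip in $\gamma$ strictly increases $V_\gamma$, so at most $2^k-1$ such flips occur. Hence there is a phase $j$ with none. During that phase the setting of $\gamma$ is constant, and each of its flips is proposed and rejected. So this setting has $\Delta_iV\le\theta_j$ for all $i\in\gamma$, and by theorem 1 it is optimal. Later phases accept only flips with $\Delta_iV>\theta_j$, so the setting never changes again. ■

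**Theorem 2.** Let $f$ be order-$k$ additively separable, with a known gap $d$ and a known range bound $R\ge d$. There is a mutation-only algorithm that returns a global optimum with probability at least $1-\delta$, using $2^{O(kR/d)}\ell^3\ln^2(\ell/\delta)$ expected evaluations and storing $O(1)$ strings.

*Proof:* Use the Metropolis policy with $\beta=4k/d$, so that $T=2^ke^{8kR/d}$. Put $\eta=d/(2^{k+3}kT)$ and $\varepsilon=\delta/(2^{k+1}t)$. Let ACCEPT($\Omega,s',j$) be true when

$$f(s')-f(\Omega)+\text{ESTIMATE}(\Omega,s',a,b,\eta,\varepsilon)>(2j-1)\eta.$$

With probability at least $1-\delta$, the run is thorough and all $2^kt$ estimates are accurate to within $\eta$. Lemma 4 then applies with $\theta_j=2j\eta\le d/(4kT)$. By lemma 2, each test uses $O(k^44^kT^5(R/d)^2\ell^2\ln(1/\varepsilon))$ expected evaluations, which gives the stated total. The only strings stored are $\Omega$, $s'$, and the two strings of the current walk. ■

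For general real subfunctions $R/d$ is unbounded, so we cannot afford to run the Metropolis policy. However, the effect of a fixed flip is a rational function of the policy, and we can recover this function from inexpensive policies.

Suppose that $\Lambda$ is known, and regard a policy as a vector $z$ with the $2|\Lambda|$ coordinates $a(\lambda)$ and $b(\lambda)$. Fix stored strings $s$ and $s'=s\oplus i$, let $\gamma$ be the group containing $i$, and let $H(z)$ be the value of $\Delta_iU(s)$ under policy $z$. For the rest of this section put

$$M=2^{k+2},\qquad K=k2^{k+1},\qquad q=(1+2kM)^{2^k}.$$

The *grid* is the set of policies whose coordinates all lie in $\{1,\dots,M\}$. Grid policies are run with both bounds equal to $M$.

**Lemma 5.** $H=P/Q$, where $P$ and $Q$ are integer polynomials of total degree at most $2^k$ that together involve at most $K$ coordinates. The polynomial $Q$ is nonzero at every policy, and $|Q|\le q$ on the grid.

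*Proof:* We have $H=\Delta_iU_\gamma(s)$. System (1) has at most $2^k$ equations. Its coefficients and right-hand sides are integer polynomials of degree at most one in the coordinates $a(\lambda),b(\lambda)$ with $\lambda\in\Lambda_\gamma$. Apply Cramer's rule, taking $Q$ to be the determinant. It is nonzero for all nonnegative rates by diagonal dominance. On the grid, the absolute values in each row of the matrix sum to at most $1+2kM$, and $|Q|$ is at most the product of these row sums. ■

On the grid, then, $H(z)$ is a fraction with denominator at most $q$. Distinct fractions of this kind differ by at least $1/q^2$. We define MEASURE($z$) to call ESTIMATE with $\eta=1/(3q^2)$ and round to the nearest such fraction. By lemma 2, it returns $H(z)$ *exactly* with probability at least $1-\varepsilon$, using

$$2^{O(k2^k)}\,\ell^2\ln(1/\varepsilon)\tag{3}$$

expected evaluations.

It remains to locate the few coordinates on which $H$ depends. We borrow the randomized test and binary search of [14], applying them to policy coordinates in place of string positions. For a set $J$ of coordinates, let $z_J$ denote $z$ with every coordinate outside $J$ reset to 1.

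```
Procedure RECONSTRUCT(s, s', r):
1. J := {}.
2. Do r times:
     Draw z uniformly from the grid.
     If MEASURE(z) ≠ MEASURE(z_J):
       Consider changing z_J into z one coordinate at a time. By binary search,
       find a step at which MEASURE changes, and add its coordinate to J.
3. MEASURE all M^|J| grid points that equal 1 outside J.
4. Find polynomials P', Q' in the coordinates J, not both zero and of total
   degree at most 2^k, with P' = H·Q' at these points (a linear system).
5. Return P'/Q' in lowest terms.
```

**Fig. 4.** Procedure RECONSTRUCT. It recovers the rational function $H$ of one flip.

**Lemma 6.** Let $r\ge8(K+\ln(1/\varepsilon))$, and suppose that MEASURE is replaced by an exact oracle for $H$. Then RECONSTRUCT makes at most $2r+K\lceil\lg(2|\Lambda|)\rceil+M^K$ measurements. With probability at least $1-\varepsilon$ it returns $H$, written with a denominator that is nonzero at every policy.

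*Proof:* Each binary search ends at two grid points that differ in one coordinate outside $J$ and have different values of $H$. By lemma 5 this can happen at most $K$ times, which gives the bound on measurements.

Consider the polynomial

$$E_J(z)=P(z)Q(z_J)-P(z_J)Q(z),$$

whose degree is at most $2^{k+1}=M/2$. The test in step 2 succeeds exactly when $E_J(z)\ne0$. By the Schwartz–Zippel lemma [13], a nonzero polynomial of total degree $g$ vanishes on at most a fraction $g/M$ of the grid. So each test succeeds with probability at least $1/2$ while $E_J$ is not the zero polynomial. Once it is zero, $J$ stops changing. The probability that $E_J$ is still nonzero at the end is therefore at most that of seeing $K$ or fewer heads in $r$ fair tosses. Since $K\le r/8$, Hoeffding's inequality bounds this by $e^{-9r/32}\le\varepsilon$.

Now suppose $E_J$ is zero. Then $H=P(z_J)/Q(z_J)$, so the system in step 4 has a solution. For any solution, $P'(z)Q(z_J)-P(z_J)Q'(z)$ has degree less than $M$ and vanishes on $\{1,\dots,M\}^J$, so it is the zero polynomial. It follows that $Q'\ne0$ and $P'/Q'=H$. In lowest terms the denominator divides $Q$, and so it is nonzero at every policy. ■

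```
Procedure MUTOPTIMIZE(δ):
1. Do ⌈2^k ℓ ln(2^(k+2) ℓ/δ)⌉ times:
     s := RANDOMSTRING();  record f(MUTATE(s)) − f(s).
   Use the recorded values as Λ.  Put R := 1 + k·max{|λ| : λ ∈ Λ}.
2. r := ⌈8(K + ln(2^(k+2) t/δ))⌉.
3. Return CLIMB(t), where ACCEPT(Ω, s', j) does the following:
     H := RECONSTRUCT(Ω, s', r).
     Let z(β) be the Metropolis policy with parameters R and β.
     Accept iff f(s') − f(Ω) + H(z(β)) > 0 for all sufficiently large β.
```

**Fig. 5.** Procedure MUTOPTIMIZE. A run is abandoned if it meets an unrecorded fitness difference, if $J$ would grow beyond $K$ coordinates, or if the linear system has no nonzero solution.

**Theorem 3.** Let $f$ be any real-valued order-$k$ additively separable function. MUTOPTIMIZE is a mutation-only algorithm that returns a global optimum of $f$ with probability at least $1-\delta$. It uses $2^{O(k^22^k)}\ell^3\ln^3(\ell/\delta)$ expected evaluations. It stores $O(1)$ strings, in addition to its numerical tables.

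*Proof:* We first check that the acceptance condition can be decided. Write the returned function as $P'/Q'$, and let $\lambda_0=f(s')-f(\Omega)$. The sign of $\lambda_0+H$ is the sign of the polynomial $(\lambda_0Q'+P')Q'$. Every coordinate of $z(\beta)$ has the form $ce^{\alpha\beta}$ with known $c$ and $\alpha$. After substitution, the polynomial is therefore a finite sum $\sum_\alpha c_\alpha e^{\alpha\beta}$ with distinct exponents. Either every $c_\alpha$ is zero, or for all large $\beta$ the sum has the sign of the nonzero $c_\alpha$ with the largest $\alpha$. So the sign is eventually constant, and finding it takes no function evaluations.

There are $2^kt$ calls to RECONSTRUCT. By the count in lemma 6, which the rule for abandoning a run enforces in all cases, they make at most

$$N=2^{O(k^22^k)}\,\ell\ln^2(\ell/\delta)$$

measurements. We run each measurement with failure probability $\delta/(4N)$. The bound on evaluations then follows from (3).

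There are four ways to fail, and each has probability at most $\delta/4$.

(i) Step 1 misses an element of $\Lambda$. There are at most $2^k\ell$ elements, and each appears in a given trial with probability at least $1/(2^k\ell)$.

(ii) Step 1 succeeds, but some measurement is wrong.

(iii) With $\Lambda$ complete and exact measurements, some call to RECONSTRUCT fails. This is bounded by lemma 6 with $\varepsilon=\delta/(2^{k+2}t)$.

(iv) The run of CLIMB is not thorough.

Suppose that none of these occurs. Then $R$ is a range bound, because any two settings of a group are at most $k$ flips apart. Let $d$ be any gap for $f$. For each flip, $\lambda_0+H(z(\beta))$ is the value of $\Delta_iV$ at parameter $\beta$. There are only finitely many pairs $(s,i)$, so we can fix one $\beta\ge4k/d$ at which all of these values have their eventual signs. For this $\beta$, the algorithm accepts a flip exactly when $\Delta_iV(\Omega)>0$. Lemma 4, with every $\theta_j=0$, shows that it returns a global optimum. The strings stored are the same as in theorem 2. ■

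The algorithm never needs to know this $\beta$ or $d$. Restarting it repeatedly with $\delta=1/2$ gives the following.

**Corollary 1.** For every fixed $k$, the unary unbiased black-box complexity of the class of order-$k$ additively separable functions is $O(\ell^3\ln^3\ell)$. ■

## 5 Overlapping Subfunctions

We now drop separability. Following [14], call distinct positions $i$ and $j$ *linked* if $\Delta_if$ depends on bit $j$. This symmetric relation defines the *linkage graph*. In this section we assume that:

- each position is linked to at most $D$ others, and
- every $\Delta_if(s)$ is an integer of absolute value at most $W$.

Examples include MAXSAT with bounded clause length and boundedly many occurrences of each variable, and adjacent-neighborhood N-K landscapes with fixed epistasis and bounded integer tables. Our goal is a string that cannot be improved by changing $k$ or fewer bits. Here "constant" and "bounded" mean bounded in terms of the known parameters $D$, $W$ and $k$.

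Lemma 7 extends the measurements of section 3. Lemma 8 uses them to count sequences of flips, doubling the length of the sequences at each stage. Theorem 4 turns these counts into a search.

**Definition 5.** A *flip statistic* is a bounded integer-valued function $a(s,i)$ that depends only on the bits within constant distance of $i$ in the linkage graph. It has *cost exponent* $\kappa$ if a mutation-only procedure, given $s$ and $s\oplus i$, returns $a(s,i)$ with probability at least $1-\varepsilon$ using $O(\ell^\kappa\ln^{O(1)}(\ell/\varepsilon))$ expected evaluations. ■

Any fixed integer-valued function of $\Delta_if(s)$ has cost exponent 0. Sums and products of boundedly many statistics of exponent $\kappa$ have exponent $\kappa$. For flip statistics $a$ and $b$, define

$$N_b(s)=\sum_{i=1}^{\ell}b(s,i),\qquad (L_aF)(s)=\sum_{i=1}^{\ell}a(s,i)\,\Delta_iF(s).$$

**Lemma 7.** Let $m\ge0$ be a constant, and let $a_1,\dots,a_m,b$ have cost exponent $\kappa$. Then $\Delta_i(L_{a_1}\cdots L_{a_m}N_b)(s)$ is a flip statistic of cost exponent $\kappa+2$.

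*Proof:* Only boundedly many terms of $N_b$ depend on bit $i$, so $\Delta_iN_b$ is a flip statistic. Also $L_aN_b=N_{b'}$ with $b'(s,i)=a(s,i)\Delta_iN_b(s)$. By induction, the quantity in the lemma is a flip statistic. It is linear in each $a_j$, and each $a_j$ is a nonnegative statistic minus a constant. So we may assume $0\le a_j\le M$ for some constant $M\ge1$.

*A locality bound.* Say that a function has *type* $(\sigma,w)$ if it is a sum of terms with two properties. Each term depends only on a designated support of at most $\sigma$ positions. For each position, the maximum absolute values of the terms whose supports contain it sum to at most $w$.

Choose one constant radius that serves for all of $a_1,\dots,a_m,b$, and let $\nu$ bound the size of a ball of that radius. Then $N_b$ has type $(\nu,O(1))$. The operator $L_{a_j}$ replaces a term $\varphi$ with support $S$ by the terms $a_j(\cdot,i)\Delta_i\varphi$ for $i\in S$. The new support is $S$ together with the ball around $i$. A given position lies in it only if the position lies in $S$, or $i$ lies in the ball around the position. Hence type $(\sigma,w)$ becomes type $(\sigma+\nu,\,2M(\sigma+\nu)w)$.

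It follows that, for a constant $A$, any product of $r$ of these operators applied to $N_b$ changes by at most $A^{r+1}r!$ under one flip. Now let $0\le u_1,\dots,u_m\le u$, where $Amu\le1/2$, and expand

$$e^{u_1L_{a_1}}\cdots e^{u_mL_{a_m}}N_b\tag{4}$$

as a power series. By the multinomial theorem, the terms of total order $r$ together change by at most $A(Amu)^r$ under one flip. Hence (4) changes by at most $2A$ under one flip. The same estimate shows that

$$G=(e^{uL_{a_1}}-I)\cdots(e^{uL_{a_m}}-I)N_b$$

satisfies

$$\big|\Delta_iG-u^m\Delta_i(L_{a_1}\cdots L_{a_m}N_b)\big|\le2A(Amu)^{m+1}.$$

Fix a constant $u>0$ small enough that the right side is less than $u^m/4$. The function $G$ is a signed sum of $2^m$ functions of the form (4). It therefore suffices to estimate each of these at $s$ and at $s\oplus i$ to within $u^m/2^{m+4}$. Dividing the resulting estimate of $\Delta_iG$ by $u^m$ and rounding gives the required integer.

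*Sampling.* Suppose first that the procedures for the $a_j$ and $b$ never err. A walk as in figure 2 that accepts flips with probability $a_j(s,i)/M$ is a Markov process with generator $L_{a_j}$. So (4) is the expected final value of $N_b$ after running these walks in order, for times $u_1,\dots,u_m$.

The conditional expectation of that final value, given the walk so far, is a martingale. At each moment it equals a function of the form (4) evaluated at the current string. It therefore varies smoothly between flips and jumps by at most $2A$ at a flip. Its final variance is the expected sum of its squared jumps, which is $O(\ell)$.

At the final string we estimate $N_b$ without bias by summing $b$ over $\ell$ independent mutations. This adds $O(\ell)$ to the variance. As in lemma 2, a median of averages over $O(\ell\ln(1/\varepsilon))$ runs achieves the required accuracy with probability at least $1-\varepsilon/2$.

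The runs make $O(\ell^2\ln(1/\varepsilon))$ expected calls to the procedures for the $a_j$ and $b$. We give each call a failure probability of $\varepsilon/2$ divided by this expected number, and the lemma follows. ■

Let $y$ be an indeterminate. Put $Z_0=1$ and

$$Z_n(s)=\sum_{i_1,\dots,i_n}y^{\,f(s\oplus i_1\oplus\cdots\oplus i_n)-f(s)},$$

where positions may repeat. In other words, $Z_n$ counts sequences of $n$ flips according to their effect on fitness. Define $C_1,C_2,\dots$ by the identity of formal power series

$$\sum_{n\ge0}Z_n\frac{x^n}{n!}=\exp\Big(\sum_{n\ge1}C_n\frac{x^n}{n!}\Big).$$

Thus $Z_n=Y_n(C_1,\dots,C_n)$, where $Y_n$ is the complete Bell polynomial. It has integer coefficients, and in each of its monomials the indices of the factors sum to $n$.

Splitting off the first flip gives $Z_{n+1}(s)=\sum_iy^{\Delta_if(s)}Z_n(s\oplus i)$. Writing $Z$ for the series above, we obtain

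$$\frac{\partial}{\partial x}\ln Z(s)=\sum_iy^{\Delta_if(s)}\exp\big(\Delta_i\ln Z(s)\big).$$

Comparing coefficients of $x^n/n!$ gives

$$C_{n+1}(s)=\sum_iy^{\Delta_if(s)}\,Y_n\big(\Delta_iC_1(s),\dots,\Delta_iC_n(s)\big).\tag{5}$$

In particular, $C_n$ is a Laurent polynomial in $y$ with integer coefficients and with exponents between $-nW$ and $nW$.

**Lemma 8.** For each constant $h\ge0$ and each $1\le n\le2^{h+1}-2$, every coefficient of $\Delta_iC_n(s)$ is a flip statistic of cost exponent $2h$.

*Proof:* By induction on $h$. The case $h=0$ is vacuous. Assume the claim for $h$ and let $p=2^{h+1}-2$. Call $L_{a_1}\cdots L_{a_m}N_b$ a *word* if $m$ is bounded and all of its statistics have exponent $2h$. We show by induction on $n$ that, for $0\le n\le2p+1$, every coefficient of $C_{n+1}$ is a sum of boundedly many words.

Since $n\le2p+1$, a monomial of $Y_n$ has at most one factor of index greater than $p$, counted with multiplicity. Extract the coefficient of a fixed power of $y$ in (5).

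- A monomial with no such factor contributes a function $N_b$, where $b$ has exponent $2h$.
- A monomial with one such factor $\Delta_iC_{n'}$ contributes boundedly many functions $L_aF$. Here $a$ has exponent $2h$ and $F$ is a coefficient of $C_{n'}$. Because $n'\le n$, $F$ is already a sum of boundedly many words.

This completes the inner induction. Since $2p+2=2^{h+2}-2$, lemma 7 now gives the claim for $h+1$. ■

**Theorem 4.** Fix $D$, $W$ and $k$. Suppose that each position of $f$ is linked to at most $D$ others, and that all one-bit fitness differences are integers in $[-W,W]$. There is a mutation-only algorithm that, with probability at least $1-\delta$, returns a string that no change of at most $k$ bits improves. It uses $O(\ell^{2\lfloor\lg k\rfloor+4}\ln^{O(1)}(\ell/\delta))$ expected evaluations.

*Proof:* Let $h=\lfloor\lg k\rfloor$, so that $k-1\le2^{h+1}-2$. By (5) and lemma 8, every coefficient of $C_1,\dots,C_k$ has the form $N_b$ with $b$ of exponent $2h$. To find the integer $N_b(s)$, average $\ell\,b(s,i)$ over $O(\ell^2\ln(1/\varepsilon))$ mutations of $s$ and round. By Hoeffding's inequality this is correct with probability at least $1-\varepsilon$, given correct values of $b$.

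We can thus compute $Z_0(s),\dots,Z_k(s)$ with $\ell^{2h+2}$ evaluations, up to constant and logarithmic factors. For $n\le k$, let $F_n(s)$ be the highest fitness within Hamming distance $n$ of $s$. Then $F_n(s)-f(s)$ is the largest exponent of $y$ occurring in $Z_0(s),\dots,Z_n(s)$.

Start from a random string $s$. If $F_k(s)=f(s)$, return $s$. Otherwise put $v=F_k(s)$. Any string with fitness below $v$ and $F_n\ge v$ has a neighbor with $F_{n-1}\ge v$, and $O(\ell\ln(1/\varepsilon))$ mutations find such a neighbor with probability at least $1-\varepsilon$. After at most $k$ such moves we reach a string of fitness at least $v$, and we repeat from there.

Each repetition raises the fitness by at least 1, so there are at most $W\ell$ of them. We cap all loops at the stated lengths. In total we examine $O(\ell^2\ln(1/\varepsilon))$ strings. Taking all failure probabilities polynomially small in $\delta/\ell$ gives the theorem. ■

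## 6 Discussion

Our algorithms are not practical, and we report no experiments. The constant in theorem 2 is $2^{O(k^2)}$ even for traps, and the constant in theorem 3 is doubly exponential. A near-cubic bound also falls short of the subquadratic scaling asked of competent genetic algorithms [6]. When positions can be addressed directly, the algorithm of [14] has a far better guarantee.

What the results change is the argument for linkage learning. The cost $\ell^k$ reflects the practice of judging a string by its own fitness. It is not forced by blind mutation or by ignorance of the partition. Theorem 1 also gives a general form to the observation of [8, 15] that learning can smooth a fitness landscape: one learning rule, with parameters that depend only on $k$, $R$ and $d$, removes every deceptive local optimum of every separable function.

Several questions remain open. The general lower bound for unary unbiased algorithms on functions with a unique optimum is $\Omega(\ell\ln\ell)$ [9], so the best exponent in corollary 1 lies between 1 and 3. We do not know whether the factor in theorem 3 can be reduced to $2^{O(k)}$, or whether the exponent in theorem 4 can be made independent of $k$. Our algorithms also use numerical fitness differences, and we do not know whether a mutation-only algorithm can manage with comparisons alone.

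## 7 Conclusion

We have shown that, for every fixed order, one-bit mutation with exact fitness values suffices to optimize all additively separable functions in $O(\ell^3\ln^3\ell)$ expected evaluations. The algorithm obtains no information about which positions are linked. For overlapping functions with bounded linkage degree and bounded integer differences, the same operators reach a $k$-bit local optimum with an exponent logarithmic in $k$. On separable problems of fixed order, the advantage of crossover and linkage discovery is therefore at most a polynomial factor whose degree does not depend on the order.
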